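# Sketching with Many Penalties: The Cost of the Entire Group Ridge Regularization Surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Pilanci compute the entire ridge regularization path from one sketch and polylogarithmically many products with the data matrix. We determine how far this extends when $p$ groups of features have separate regularization parameters. Let $d_e$ be the effective dimension, $\epsilon$ the relative error in the energy norm, and $\ell=\log(1/\epsilon)$. For every $p\ge2$, we show that $O(d_e\exp\sqrt{2\ell\log p})$ products suffice to answer all parameter choices above a given minimum.

We also prove lower bounds for all adaptive randomized matrix-vector algorithms. When $p\gg\sqrt\ell$ and $\log p\ll\ell$, the worst-case number of products and the worst-case basis size both equal $d_e\exp\big((1+o(1))\sqrt{\ell\log(p^2/\ell)}\big)$. When $\epsilon$ is small and $1/\epsilon$ is at most polynomial in $p$, we determine both up to constant factors. These lower bounds hold for every $d_e\ge2$ if the parameters are unbounded above, and for moderate $d_e$ even if they lie in $[1,2]$. In particular, the polylogarithmic cost of the single path does not survive. For unrestricted $d_e$, we find the $p$-th root of the basis size up to an absolute constant, and the exact leading term for fixed $p$.

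## 1 Introduction

Group ridge regression is the problem
$$
\min_{x\in\mathbb R^d}\ \frac12\|Ax-b\|^2+\frac12\sum_{j=1}^p\lambda_j\|P_jx\|^2. \tag{1}
$$
Here $A\in\mathbb R^{n\times d}$, the features are partitioned into $p$ possibly empty groups, and $P_j$ is the coordinate projection onto group $j$. Such models arise when features come from several sources, and tuning $\lambda$ is a major part of their cost [3, 4].

After rescaling, $\lambda\in[1,\beta]^p$. We allow $\beta=\infty$, meaning $\lambda\in[1,\infty)^p$. Write
$$
H=A^TA,\qquad c=A^Tb,\qquad \Lambda=\sum_j\lambda_jP_j,\qquad x^*(\lambda)=(H+\Lambda)^{-1}c .
$$
A vector $x$ is *$\epsilon$-accurate at $\lambda$* if $\|x-x^*(\lambda)\|_\lambda\le\epsilon\|x^*(\lambda)\|_\lambda$, where $\|v\|_\lambda^2=v^T(H+\Lambda)v$. The effective dimension is
$$
d_e=\frac{\mathrm{df}}{\|H(H+I)^{-1}\|},\qquad \mathrm{df}=\operatorname{tr}\big(H(H+I)^{-1}\big).
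$$
Both definitions follow [1]. We have $\mathrm{df}\le d_e$, and $d_e\le2\,\mathrm{df}$ whenever $\|H\|\ge1$.

For $p=1$, the IHS-BIN method of Wang and Pilanci [1] expands the iterative Hessian sketch (IHS) [2] in powers of $\lambda$. It produces a small basis from which every solution can be assembled without returning to $A$. To measure the limits of this approach, we consider all instances with $d_e\le\Delta$, in any dimensions $n,d$, and define two quantities.

- $N(p,\beta,\Delta,\epsilon)$ is the least integer such that each instance has a subspace of at most that dimension containing an $\epsilon$-accurate vector for every $\lambda$.
- $Q(p,\beta,\Delta,\epsilon)$ is the least number of products with $A$ or $A^T$ from which an adaptive randomized algorithm can build a map $\hat x(\cdot)$ that, with probability at least $2/3$, is $\epsilon$-accurate for every $\lambda$. The algorithm knows $b$ and the groups. Arithmetic is exact and free.

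An oblivious sketch $SA$ with $m$ rows counts as $m$ products. Throughout, $\beta,\Delta\ge2$, $0<\epsilon\le1/2$, and $\ell=\log(1/\epsilon)$.

The answer is governed by the function
$$
\Psi(q,\epsilon)=\min_{k=1,2,\dots}q^{(k-1)/2}\epsilon^{-1/k},\qquad q\ge2 .
$$
The AM–GM inequality and the choice $k=\lceil\sqrt{2\ell/\log q}\rceil$ give
$$
q^{-1/2}e^{\sqrt{2\ell\log q}}\le\Psi(q,\epsilon)\le e^{\sqrt{2\ell\log q}}. \tag{2}
$$

| Method | Products | Basis size |
|---|---|---|
| IHS-BIN [1], $p=1$ only | one sketch and $O(\ell^2\log\beta)$ | $O(\ell\log\beta)$ |
| Piecewise power series [5, 7] | uses exact solves | $\lceil\log_2\beta\rceil^p\binom{p+O(\ell)}{p}$ |
| Nyström sketch-and-solve [8] | $O(\Delta/\epsilon)$ | $O(p\Delta/\epsilon)$ |
| Algorithm 1, $p\ge2$ | $O(\Delta\Psi(p,\epsilon))$ | $O(p\Delta\Psi(p,\epsilon))$ |
| Lower bound, in the range of Theorem 4(a) | $\Omega(\Delta\Psi(p,\epsilon))$ | $\Omega(p\Delta\Psi(p,\epsilon))$ |

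*Table 1. Cost of solving (1) for all $\lambda\in[1,\beta]^p$ when $d_e\le\Delta$. The second and third rows apply the cited methods to (1).*

Our main result, Theorem 4, gives matching upper and lower bounds when $p\gg\sqrt\ell$, provided $\beta=\infty$ or $\Delta$ is moderate. It has two consequences. First, a small effective dimension removes the exponential dependence on $p$ and all dependence on $\beta$. Second, no bound polynomial in $p$, $d_e$, $\log\beta$ and $\ell$ is possible. For example, when $\beta=\Delta=2$ and $p=\lceil\ell\rceil$, the entire surface costs $\exp((1+o(1))\sqrt{\ell\log\ell})$ products. Every individual system in the hard instance has condition number at most $4$.

Section 2 reviews earlier methods. Section 3 presents the algorithm, and Section 4 proves the matching lower bounds. Section 5 treats unrestricted effective dimension.

## 2 Review of earlier methods

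### 2.1 Polynomial expansions

IHS-BIN divides $[1,\beta]$ into $O(\log\beta)$ intervals and uses a polynomial of degree $O(\ell)$ on each. For several affine parameters, power series give the Kolmogorov width bounds of Bachmayr and Cohen [5] and of Ohlberger and Rave [6]. Cohen, Dahmen, Dolbeault and Somacal [7] combine such series with dyadic boxes to treat high contrast. These bounds do not use the effective dimension. For $p\ge\ell$, they are at least a fixed power of $1/\epsilon$.

### 2.2 Nyström sketching

Frangella, Tropp and Udell [8] analyze the Nyström approximation both as a preconditioner and as a replacement for $H$. As a replacement, rank $O(d_e/\epsilon)$ suffices. Their setting has one parameter, and the extension to (1) is the one-step case of our algorithm. Chen, Huber, Lin and Zaid [9] compute the one-parameter path by block Krylov methods, using a shift invariance that (1) lacks. Lacotte and Pilanci [10] increase the sketch size during IHS in order to adapt to an unknown $d_e$.

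### 2.3 Lower bounds and widths

Hiding a random rotation is a standard way to prove matrix-vector lower bounds [11, 12]. Our hard instance combines it with a chain of tensor products, similar in form to the Feynman–Kitaev construction [13].

For one parameter, the constant $1/\pi^2$ in Theorem 8 is the classical Zolotarev rate [14]. Sharp widths of classes of holomorphic functions in several variables are studied in [15], and our lower bound in that theorem uses Landau's trace argument [16]. We are not aware of earlier matching bounds for (1) in terms of $p$, $d_e$ and $\epsilon$.

## 3 Growing sketches with multinomial decomposition

Draw independent standard Gaussian matrices $\Omega_i\in\mathbb R^{d\times m_i}$ for $i=1,\dots,k$. Set
$$
H_i=H\Omega_i(\Omega_i^TH\Omega_i)^\dagger\Omega_i^TH,\qquad U_i=[\,c,\ H\Omega_i\,].
$$
Starting at $x_0=0$, we apply IHS with these Nyström approximations:
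$$
x_i=x_{i-1}-(H_i+\Lambda)^{-1}\big((H+\Lambda)x_{i-1}-c\big). \tag{3}
$$
The preconditioners depend on $\lambda$, so the iterates are not polynomials. They still lie in a small fixed space.

Put $\mu_j=1/\lambda_j$. For nonzero multi-indices $\alpha\in\mathbb N_0^p$, define
$$
B_{e_j}=P_j,\qquad B_\alpha=-\sum_{j:\alpha_j>0}P_jHB_{\alpha-e_j}\quad(|\alpha|\ge2). \tag{4}
$$

**Proposition 1.** *Choose $w_i=w_i(\lambda)$ with $U_iw_i=c-H_i(x_i-x_{i-1})$. Then*
$$
x_j=\sum_{i=1}^j\ \sum_{|\alpha|=j-i+1}\mu^\alpha B_\alpha U_iw_i . \tag{5}
$$

*Proof.* The vector $w_i$ exists because the range of $U_i$ contains $c$ and the range of $H_i$. Multiplying (3) by $H_i+\Lambda$ gives $x_i=\Lambda^{-1}(U_iw_i-Hx_{i-1})$. Hence
$$
x_j=\sum_{i\le j}(-\Lambda^{-1}H)^{j-i}\Lambda^{-1}U_iw_i .
$$
Since $\Lambda^{-1}=\sum_j\mu_jP_j$, induction using (4) shows that $(-\Lambda^{-1}H)^{s-1}\Lambda^{-1}=\sum_{|\alpha|=s}\mu^\alpha B_\alpha$. ∎

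**Algorithm 1** (IHS with growing sketches).

*Preprocessing.* Compute $c$. For $i=1,\dots,k$:

1. Draw $\Omega_i$ and compute $H\Omega_i$.
2. Using (4), compute and store $HB_\alpha U_i$ for $1\le|\alpha|\le k-i$.

*Evaluation at $\lambda$.* For $i=1,\dots,k$:

1. Assemble $Hx_{i-1}$ from (5) and the stored matrices.
2. Compute $x_i$ by (3), and then $w_i$.

Return $x_k$.

Evaluation never accesses $A$. Each column of the $i$-th sketch gives rise to $\binom{p+k-i}{p}$ products with $H$. Early sketches are therefore expensive per column and late sketches are cheap, so the sizes should grow geometrically.

### 3.1 Estimates of the sketching error

We use Lemma 2.1 and Proposition 2.2 of [8], the latter with oversampling parameter $r+1$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, padded with zeros.

**Theorem 2** ([8]). *We have $0\preceq H_i\preceq H$. If $m_i=2r+1$ with $r\ge2$, then*
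$$
\mathbb E\|H-H_i\|\le3\sigma_{r+1}^2+\frac{4e^2}{r}\sum_{j>r}\sigma_j^2 .
$$

Suppose that $d_e\le\Delta$ and $r\ge2\Delta$. Then $\sigma_{r+1}^2/(1+\sigma_{r+1}^2)\le\Delta/r\le1/2$. Thus $\sigma_j^2\le2\sigma_j^2/(1+\sigma_j^2)$ for $j>r$, and
$$
\mathbb E\|H-H_i\|\le(6+8e^2)\Delta/r\le66\Delta/r. \tag{6}
$$

### 3.2 Convergence analysis

**Theorem 3.** *Let $d_e\le\Delta<\infty$ and $g\ge2$. Let $k$ attain the minimum in $\Psi(g,\epsilon/3)$, and set*
$$
\eta_i=\frac{g^{k-i}}{\Psi(g,\epsilon/3)},\qquad m_i=2\lceil66\Delta/\eta_i\rceil+1 .
$$
*With probability at least $2/3$, Algorithm 1 is $\epsilon$-accurate for all $\lambda\in[1,\infty)^p$. It uses at most*
$$
C\Delta\,e^{4p/g}\,\Psi(g,\epsilon)
$$
*products, where $C$ is an absolute constant. Its outputs lie in a subspace whose dimension is at most $p$ times this bound.*

**Remark.** For $p\ge2$, the choice $g=p$ gives $Q=O(\Delta\Psi(p,\epsilon))$ and $N=O(p\Delta\Psi(p,\epsilon))$ for every $\beta$.

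### 3.3 Proof of Theorem 3

By construction, $\prod_i\eta_i=\epsilon/3$. If $k\ge2$, comparing $k$ with $k-1$ in the minimum gives $g^{(k-1)/2}\le(3/\epsilon)^{1/k}$. This inequality also holds for $k=1$, and it says that $\eta_1\le1$. Hence every $\eta_i\le1$, and (6) gives $\mathbb E\|H-H_i\|\le\eta_i$.

Step $i$ multiplies the error by $I-(H_i+\Lambda)^{-1}(H+\Lambda)$, which is self-adjoint for $\|\cdot\|_\lambda$. Since $\Lambda\succeq I$,
$$
H_i+\Lambda\preceq H+\Lambda\preceq(1+\|H-H_i\|)(H_i+\Lambda).
$$
The relative error of $x_k$ is therefore at most $\prod_i\|H-H_i\|$, simultaneously for all $\lambda$. By independence, this product has mean at most $\epsilon/3$. Markov's inequality proves the accuracy claim.

We have $m_i+1\le134\Delta/\eta_i$. The number of products with $H$ is at most
$$
\sum_{i=1}^k(m_i+1)\binom{p+k-i}{p}\le134\,\Delta\,\Psi(g,\epsilon/3)\sum_{s\ge0}\binom{p+s}{p}g^{-s}. \tag{7}
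$$
The series equals $(1-1/g)^{-p-1}\le e^{4p/g}$, and $\Psi(g,\epsilon/3)\le3\Psi(g,\epsilon)$. Each product with $H$ costs two products with $A$ or $A^T$, and $c$ costs one more.

Finally, by (5), $x_k$ lies in the span of the columns of the matrices $B_\alpha U_i$ with $|\alpha|=k-i+1$. There are at most $p\binom{p+k-i}{p}$ such $\alpha$, so the dimension is at most $p$ times (7). ∎

## 4 Matching lower bounds

**Theorem 4.** *Let $2\le\Delta<\infty$ and $2\le\beta\le\infty$.*

*(a) For every $a\ge1$ there is $\epsilon_0(a)>0$ with the following property. Suppose that $p^{-a}\le\epsilon\le\epsilon_0(a)$, and that $\beta=\infty$ or $\Delta\le p^a$. Then*
$$
Q=\Theta\big(\Delta\Psi(p,\epsilon)\big),\qquad N=\Theta\big(p\Delta\Psi(p,\epsilon)\big),
$$
*with constants depending only on $a$.*

*(b) Let $\epsilon\to0$ with $p/\sqrt\ell\to\infty$ and $\log p=o(\ell)$. Suppose that $\beta=\infty$ or $\Delta\le e^{\sqrt\ell}$. Then $Q$ and $N$ are both of the form*
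$$
\Delta\exp\Big((1+o(1))\sqrt{\ell\log(p^2/\ell)}\Big).
$$

*The lower bounds on $Q$ hold even if success probability $2/3$ is required only for each fixed $\lambda$, unknown during preprocessing.*

**Remark.** The minimum in $\Psi(p,\epsilon)$ is attained at $k$ when $p^{-k(k+1)/2}\le\epsilon\le p^{-k(k-1)/2}$. In part (a), the optimal number of products is thus of order $\Delta/\epsilon$ down to $\epsilon=1/p$. It is of order $\Delta\sqrt{p/\epsilon}$ from there to $\epsilon=p^{-3}$, of order $\Delta p\,\epsilon^{-1/3}$ from there to $\epsilon=p^{-6}$, and so on.

The hard instance passes a signal along a chain of stages. At each stage, the penalties multiply the number of possible signal directions by $q$. A link carrying $h$ directions can have weight only about $\Delta/h$, because the effective dimension is bounded. Reaching $\Delta q^k$ directions therefore attenuates the signal by about $q^{-k^2/2}$.

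### 4.1 A hidden rotation

Call a random unit vector $\psi\in\mathbb R^h$ *isotropic* if $\mathbb E\psi\psi^T=I/h$.

**Lemma 5.** *Let $(A_G,b)$, for $G\in O(h)$, be instances with the same groups and with $d_e\le\Delta$. Suppose that a product with $A_G$ or $A_G^T$ can be simulated by one product with $G$ or $G^T$.*

*Let $\lambda$ have a finitely supported distribution on $[1,\beta]^p$, and let $\psi(\lambda)\in\mathbb R^h$ and $\chi(\lambda)\in\mathbb R^q$ be independent isotropic unit vectors. Suppose that for some linear map $T$ and scalars $\omega(\lambda)$, every $\epsilon$-accurate $x$ satisfies*
$$
\|\omega(\lambda)Tx-(G\psi)\otimes\chi\|\le1/2. \tag{8}
$$
*Here the distribution of $\lambda$ and the objects $\psi,\chi,T,\omega$ do not depend on $G$. Then $N\ge3qh/4$ and $Q\ge h/4$. The latter holds even under the fixed-$\lambda$ success requirement.*

*Proof.* Fix $G$, and let $V$ contain an $\epsilon$-accurate vector for every $\lambda$. By (8), the squared norm of the projection of $(G\psi)\otimes\chi$ onto $TV$ is at least $3/4$. By isotropy, its mean is $\dim(TV)/(qh)$. This proves the first bound.

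Now consider an algorithm that uses $s<h/4$ products. Fix its random seed and draw $G$ from Haar measure. Learning $G^Tw=v$ is the same as learning $Gv=w$. The answers thus specify $G$ on a subspace $\mathcal K$ of dimension at most $s$.

Conditionally on the answers, $G$ is a Haar isometry from $\mathcal K^\perp$ onto $(G\mathcal K)^\perp$. This follows by induction. The next query is determined by earlier answers, and a Haar isometry conditioned on the image or preimage of one fixed vector is Haar on the orthogonal complement.

Let $\Pi$ project onto $\mathcal K$. Then $G$ and $G'=G(2\Pi-I)$ have the same conditional law. If $\|\Pi\psi\|^2<3/4$, then
$$
\|(G-G')\psi\|=2\|(I-\Pi)\psi\|>1,
$$
so no output satisfies (8) for both $G$ and $G'$. The conditional success probability at such a $\lambda$ is at most $1/2$. By isotropy and Markov's inequality, the other values of $\lambda$ have probability at most $4s/(3h)$. The average success probability is at most $1/2+2s/(3h)<2/3$. ∎

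### 4.2 The hard instance

**Proposition 6.** *Let $K,q\ge2$ be integers with $2Kq<p$ and $20^K\epsilon\le1$. Suppose that*
$$
X:=\min\Big\{q^{K-1},\ \frac{\Delta}{8K}\Psi(q,20^K\epsilon)\Big\}\ge1 .
$$

*(i) At $(p,2,\Delta,\epsilon)$, we have $Q\ge X/8$ and $N\ge qX/4$.*

*(ii) For every integer $M\ge1$, at $(p,\infty,M(\Delta+2),\epsilon)$ we have $Q\ge MX/8$ and $N\ge MqX/4$.*

*Proof of (i).* Choose $2\le R\le K$ with $q^{R-2}\le X\le q^{R-1}$. Set
$$
q_1=\lfloor X/q^{R-2}\rfloor,\qquad q_2=\dots=q_R=q,\qquad h_0=1,\qquad h_i=h_{i-1}q_i .
$$
Then $h:=h_{R-1}$ lies in $[X/2,X]$.

*Features and penalties.* Stage $i=1,\dots,R$ has features $x_i^+,x_i^-\in\mathbb R^{h_{i-1}}\otimes\mathbb R^{q_i}$. Group $(i,j,\pm)$ consists of the coordinates of $x_i^\pm$ whose second index is $j$. There are at most $2Kq$ groups.

Draw independent uniform sign vectors $z_i\in\{\pm1\}^{q_i}$. Give group $(i,j,\pm)$ the penalty $(3\mp z_{ij})/2\in\{1,2\}$. With
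$$
u_i=\frac{x_i^++x_i^-}{\sqrt2},\qquad v_i=\frac{x_i^+-x_i^-}{\sqrt2},\qquad Z_i=I\otimes\operatorname{diag}(z_i),
$$
we obtain
$$
x^T\Lambda x=\sum_{i=1}^R\Big(\tfrac32\|u_i\|^2+\tfrac32\|v_i\|^2-u_i^TZ_iv_i\Big).
$$

*Data.* Let $E_i:\mathbb R^{h_{i-1}}\to\mathbb R^{h_i}$ be the isometry $E_iw=w\otimes\mathbf 1/\sqrt{q_i}$. Put $t=\Delta/(8K)$ and $\eta_i=\min\{1,t/h_i\}$. Let $G_{R-1}=G$, and let $G_i=I$ for $i<R-1$. Define the rows and labels by
$$
\|A_Gx-b\|^2=(E_1^Tu_1-1)^2+\sum_{i=1}^{R-1}\eta_i\|E_{i+1}^Tu_{i+1}-G_iv_i\|^2. \tag{9}
$$
The rows are mutually orthogonal. The nonzero eigenvalues of $H$ are therefore $1$ and the numbers $2\eta_i$, the latter with multiplicity $h_i$. Hence
$$
\mathrm{df}\le\tfrac12+2Kt\le\Delta/2,\qquad d_e\le\Delta,\qquad I\preceq H+\Lambda\preceq4I .
$$

*Exact solution.* Define unit vectors by
$$
\psi_0=1,\qquad \psi_i=Z_iE_iG_{i-1}\psi_{i-1}=(G_{i-1}\psi_{i-1})\otimes z_i/\sqrt{q_i}.
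$$
Substitute $u_i=y_{2i-1}Z_i\psi_i$ and $v_i=y_{2i}\psi_i$ with scalars $y_j$. We have $Z_i^2=I$ and
$$
E_{i+1}^Tu_{i+1}-G_iv_i=(y_{2i+1}-y_{2i})G_i\psi_i .
$$
So these vectors form an invariant subspace of $H+\Lambda$ that contains $c$. On it, the normal equations become $Jy=e_1$. The matrix $J\succeq I$ is symmetric and tridiagonal, and it depends on neither $z$ nor $G$. Its diagonal entries are at most $5/2$, and its successive off-diagonal entries are
$$
-\tfrac12,\ -\eta_1,\ -\tfrac12,\ \dots,\ -\eta_{R-1},\ -\tfrac12 .
$$
A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, so $y\ge0$. The rows of $Jy=e_1$ then give $y_1\ge2/5$ and $y_j\ge\frac25|J_{j,j-1}|y_{j-1}$. Consequently,
$$
y_{2R}\ge(2/25)^R\prod_{i=1}^{R-1}\eta_i,\qquad \|x^*\|_\lambda^2=c^Tx^*=y_1\le1 .
$$

*Size of the final signal.* We have $h_i=h/q^{R-1-i}$ for $1\le i\le R-1$. If exactly $k\ge1$ of the weights $\eta_i$ are below $1$, they are the last $k$. Since $h\le t\Psi(q,20^K\epsilon)$,
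$$
\prod_i\eta_i=\big(tq^{(k-1)/2}/h\big)^k\ge20^K\epsilon .
$$
If no weight is below $1$, the product is $1\ge20^K\epsilon$. In both cases $y_{2R}\ge1.6^K\epsilon\ge2.5\epsilon$.

An $\epsilon$-accurate $x$ satisfies $\|x-x^*\|\le\epsilon$. Its block $v_R$ therefore obeys
$$
\big\|v_R/y_{2R}-(G\psi_{R-1})\otimes z_R/\sqrt q\,\big\|\le2/5. \tag{10}
$$
The vectors $\psi_{R-1}=\bigotimes_{i<R}z_i/\sqrt{q_i}$ and $z_R/\sqrt q$ are independent and isotropic. Lemma 5 proves (i).

*Proof of (ii).* Take $M$ copies of the instance with $G=I$, sharing the same penalties. One additional penalty $\lambda_0$ will select a copy. For a large number $\theta$, modify copy $\nu=1,\dots,M$ as follows.

- Replace the label $1$ by $\gamma_\nu=\theta^{-\nu/2}$.
- Add a scalar feature $\xi_\nu$ with penalty $\lambda_0$.
- Add the row $\theta^{2M}(E_1^Tu_1-\theta^{2\nu}\xi_\nu)$ with label $0$.

By eigenvalue interlacing, the $M$ new rows increase $\mathrm{df}$ by at most $M$. Thus $d_e\le M(\Delta+2)$.

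Eliminating $\xi_\nu$ adds $\tau_\nu=(\theta^{-4M}+\theta^{4\nu}/\lambda_0)^{-1}$ to $J_{11}$. The solution in copy $\nu$ has coefficients $\kappa_\nu y$, where
$$
\kappa_\nu=\frac{\gamma_\nu}{1+\tau_\nu y_1},\qquad \|x^*\|_\lambda^2=y_1\sum_\nu\gamma_\nu\kappa_\nu .
$$
Draw $s$ uniformly from $\{1,\dots,M\}$, independently of $z$, and put $\lambda_0=\theta^{4s-2}$. Then $\tau_\nu\le\theta^{-2}$ for $\nu\ge s$, while $\tau_\nu\ge\frac12\theta^{4(s-\nu)-2}$ for $\nu<s$. As $\theta\to\infty$, it follows that
$$
\kappa/\gamma_s\to e_s,\qquad \|x^*\|_\lambda^2/\gamma_s^2\to y_1\le1 .
$$

Now stack the last links of all copies, and insert a single $G\in O(Mh)$ into the stacked link as in (9). This amounts to rotating the stacked $u_R$ and $v_R$ by $G\otimes I_q$, which preserves the penalties and the spectrum of $H$. The stacked block $v_R$ of the solution becomes
$$
y_{2R}\,\big(G(\kappa\otimes\psi_{R-1})\big)\otimes z_R/\sqrt q .
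$$
Take $\psi=e_s\otimes\psi_{R-1}$, which is isotropic, and $\omega=1/(\gamma_sy_{2R})$. As in (10), the left side of (8) is at most $2/5+o(1)$, uniformly in $G$, $z$ and $s$. Lemma 5 applies once $\theta$ is large. ∎

### 4.3 Proof of Theorem 4

In both parts we use $q=\lfloor(p-1)/(2K)\rfloor$. It suffices to estimate $X$ under the stated upper bound on $\Delta$. If $\beta=\infty$ and $\Delta$ exceeds that bound, then $\Delta\ge4$ for small $\epsilon$. In that case we apply Proposition 6(ii) with $2$ in place of $\Delta$ and $M=\lfloor\Delta/4\rfloor\ge\Delta/8$.

*(a)* The upper bounds are Theorem 3 with $g=p$. For the lower bounds, take $K=\lceil2a\rceil+2$. Since $p\ge\epsilon^{-1/a}$, a small enough $\epsilon_0(a)$ ensures that
$$
20^K\epsilon\le1,\qquad q\ge\max\{2,p/(4K)\},\qquad q^{K-1}\ge p^{2a}\ge\Delta/\epsilon .
$$
Because $\Psi(q,20^K\epsilon)\le1/\epsilon$, the second term attains the minimum defining $X$.

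The minimizing $k$ in $\Psi(q,20^K\epsilon)$ satisfies $q^{(k-1)/2}\le1/\epsilon\le q^{(K-1)/2}$, so $k\le K$. Hence
$$
X\ge\frac{\Delta}{8K}(80K)^{-K}\,\Psi(p,\epsilon).
$$
Also $\Psi(p,\epsilon)\ge\min\{1/\epsilon,\sqrt p\}$, so $X\ge1$ if $\epsilon_0(a)$ is small. Proposition 6 gives both lower bounds.

*(b)* Put $u=\log(p/\sqrt\ell)$, so that the claimed exponent is $\sqrt{2\ell u}$. We have $u\to\infty$ and $u=o(\ell)$. Thus $\sqrt\ell$, $u$ and $\log p$ are all $o(\sqrt{\ell u})$. Theorem 3 with $g=p/\sqrt\ell$, together with (2), gives the upper bounds.

For the lower bounds, take $K=\lceil3\sqrt{\ell/u}\rceil$. Then $\log q=(1+o(1))u$ and $20^K\epsilon=\epsilon^{1-o(1)}$. By (2),
$$
\log\frac{\Psi(q,20^K\epsilon)}{8K}=(1+o(1))\sqrt{2\ell u},\qquad \log q^{K-1}=(3+o(1))\sqrt{\ell u}.
$$
Since $\log\Delta\le\sqrt\ell$, we obtain $X=\Delta\exp((1+o(1))\sqrt{2\ell u})$. Proposition 6 completes the proof. ∎

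## 5 Extension to unrestricted effective dimension

In this section $\beta<\infty$, and $N_\infty=N(p,\beta,\infty,\epsilon)$. The two ingredients of IHS-BIN, geometric subdivision and polynomial expansion, now give the optimal basis size up to a constant factor per parameter.

**Theorem 7.** *There is an absolute constant $C$ such that, for all $p\ge1$, $2\le\beta<\infty$ and $0<\epsilon\le1/2$,*
$$
C^{-1}(1+W)\le N_\infty^{1/p}\le C(1+W),\qquad W=\frac{\log\beta}{\log(1+p/\ell)} .
$$

**Theorem 8.** *Fix $p\ge1$. As $\beta\to\infty$ and $\epsilon\to0$, at any relative rate,*
$$
N_\infty=(1+o(1))\,\frac1{p!}\binom{2p}{p}\left(\frac{\log\beta\,\log(1/\epsilon)}{2\pi^2}\right)^p .
$$

### 5.1 Reduction from general affine problems

A *model* consists of a real Hilbert space, positive semidefinite symmetric forms $a_0,\dots,a_p$ whose sum is the inner product, and a nonzero bounded functional $c$. Its energy is $\|v\|_\lambda^2=a_0(v,v)+\sum_j\lambda_ja_j(v,v)$. Its solution $x^*(\lambda)$ minimizes $\frac12\|v\|_\lambda^2-c(v)$.

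**Lemma 9.** *For every $\epsilon'>\epsilon$, every model has a subspace of dimension at most $N_\infty$ containing an $\epsilon'$-accurate vector for each $\lambda\in[1,\beta]^p$.*

*Proof.* A relative change of size $\delta$ in all the energies changes the solutions and their norms by a relative $O(\delta)$, uniformly in $\lambda$. Also, the normalized solutions form a compact set. At an arbitrarily small cost in accuracy, we may therefore restrict to a finite-dimensional space $Y$ and then assume that every $a_j$ is positive definite.

Write $a_j(v,v)=\|L_jv\|^2$, and embed $Y$ in $Y^p$ by $v\mapsto(L_1v,\dots,L_pv)$. The $p$ blocks are the groups. Let $\Pi$ project orthogonally onto the image. Represent $c$ by a vector in the image, and represent $a_0$ by a matrix $H_0$ supported on it. Put $H=H_0+\tau(I-\Pi)$, $A=H^{1/2}$ and $b=A^{-1}c$.

With respect to $\Pi$ and $I-\Pi$, the diagonal blocks of $H+\Lambda$ are at least $I$ and $\tau I$. The off-diagonal block has norm at most $\beta$. Deleting it thus changes the energy by a relative amount at most $\beta/\sqrt\tau$. After the deletion, the solution is the embedded solution of the model, and applying $\Pi$ does not increase any error. Take $\tau$ large and apply $\Pi$ to an optimal subspace for $(A,b)$. ∎

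### 5.2 Proof of Theorem 7

*Upper bound.* Divide each axis geometrically into $L=\lceil\log\beta/(2\log(2+p/\ell))\rceil$ intervals. On a box with lower corner $\lambda^0$, the matrix $(H+\Lambda^0)^{-1}(H+\Lambda)$ is affine in $\lambda$ and self-adjoint for $\|\cdot\|_\lambda$. Its spectrum lies in $[1,(2+p/\ell)^2]$.

After $k=\lceil2\ell+p\rceil$ steps, Chebyshev iteration has relative error at most $2e^{-2k/(2+p/\ell)}\le\epsilon$. Its output is a polynomial of degree at most $k-1$ in $\lambda$. Therefore
$$
N_\infty\le L^p\binom{p+k-1}{p}\le\big(2eL(1+\ell/p)\big)^p .
$$
If $p\ge\ell$, use $L\le1+W$. If $p<\ell$, use $L\le3\log\beta$ and $(\ell/p)\log\beta\le W$.

*Lower bound.* We use a tree of resistors. Put $\rho=(1+48p/\ell)^{-1}$ and $\gamma=\rho^{-2}$. Begin with $Y_0=\mathbb R$, $c_0(v)=v$ and $\mathcal E_0(v)=v^2$. Let $Y_j$ consist of the sequences $(v_i)_{i\in\mathbb Z}$ in $Y_{j-1}$ with finite energy
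$$
\mathcal E_j(v)=\sum_i\big[\lambda_j\gamma^{-i}c_{j-1}(v_i)^2+\gamma^i\mathcal E_{j-1}(v_i)\big],
$$
and put $c_j(v)=\sum_ic_{j-1}(v_i)$. By Cauchy–Schwarz, $c_j$ is bounded, and $r_j=\min\{\mathcal E_j(v):c_j(v)=1\}$ satisfies
$$
r_0=1,\qquad r_j^{-1}=\sum_i(\lambda_j\gamma^{-i}+r_{j-1}\gamma^i)^{-1}<\infty .
$$
In branch $i$, the minimizer equals $r_j/(\lambda_j\gamma^{-i}+r_{j-1}\gamma^i)$ times the minimizer of the previous level.

The triple $(Y_p,\mathcal E_p,c_p)$ is a model, and its solution is a positive multiple of the minimizer at level $p$. The map $(Tv)_i=\gamma^{(i_1+\dots+i_p)/2}v_i$ into square-summable sequences on $\mathbb Z^p$ satisfies $\|Tv\|\le\|v\|_\lambda$.

Successively choose $\lambda_j=\rho\gamma^{2t_j}r_{j-1}$ with $t_j\in\mathbb Z$. Whatever the earlier choices, at least
$$
L'=\Big\lfloor\frac{\log\beta}{4\log(1/\rho)}\Big\rfloor\ge\lfloor W/192\rfloor
$$
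values of $t_j$ give $\lambda_j\in[1,\beta]$. Define
$$
F(z)=\sum_{m\in\mathbb Z}\frac{z^m}{1+\rho^{4m+1}},\qquad \varphi(m)=\frac{\rho^m}{(1+\rho^{4m+1})\sqrt{F(\rho^2)}} .
$$
Substitution gives $r_{j-1}/r_j=\gamma^{-t_j}F(\rho^2)$, and hence
$$
\frac{(Tx^*)_i}{\|x^*\|_\lambda}=\prod_{j=1}^p\frac{\gamma^{i_j/2}\sqrt{r_jr_{j-1}}}{\lambda_j\gamma^{-i_j}+r_{j-1}\gamma^{i_j}}=\prod_{j=1}^p\varphi(i_j-t_j). \tag{11}
$$
We obtain at least $(L')^p$ distinct translates of $\varphi^{\otimes p}$.

Write $[w]=\prod_{m\ge0}(1-w\rho^{4m})$. Kronecker's identity, a special case of Ramanujan's ${}_1\psi_1$ sum [17, §5.2], states that
$$
F(z)=\frac{[\rho^4]^2\,[-\rho z]\,[-\rho^3/z]}{[-\rho]\,[-\rho^3]\,[z]\,[\rho^4/z]},\qquad\rho^4<|z|<1 .
$$
If $|z|\in\{\rho,\rho^2\}$, all eight arguments have modulus at most $\rho$. For any such argument $w$,
$$
\big|\log|[w]|\big|\le-\sum_{m\ge1}\log(1-\rho^m)=\sum_{j\ge1}\frac{\rho^j}{j(1-\rho^j)}\le\frac{2\rho}{1-\rho},
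$$
where we used $1-\rho^j\ge j\rho^{j-1}(1-\rho)$. The Fourier series of $\varphi$ therefore has squared modulus
$$
\frac{|F(\rho e^{\mathrm i\theta})|^2}{F(\rho^2)}\ge e^{-48\rho/(1-\rho)}=\epsilon^{1/p}.
$$
By Parseval's identity, the Gram matrix of the translates (11) is at least $\epsilon I$. Lemma 9 and the Eckart–Young theorem give $\epsilon((L')^p-N_\infty)\le(\epsilon')^2(L')^p$. Letting $\epsilon'\downarrow\epsilon$ yields $N_\infty\ge(L')^p/2$. Together with $N_\infty\ge1$, this proves the lower bound. ∎

### 5.3 Proof of Theorem 8

Put $B=\log\beta$ and $t=\log\lambda\in[0,B]^p$. Fix $0<\delta<1/2$. Constants below may depend on $p$ and $\delta$. Define the norm
$$
|\xi|_*=\tfrac12\big(\|\xi\|_1+|\mathbf 1^T\xi|\big)=\max\Big\{\sum_j\xi_j^+,\ \sum_j\xi_j^-\Big\}.
$$
In an orthant with $j$ positive coordinates, its unit ball is a product of two simplices and has volume $1/(j!(p-j)!)$. The total volume is therefore $v_p=\binom{2p}{p}/p!$.

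*Lower bound.* Let $\varrho(s)=\exp(\mathbf 1^Ts/(p+1))$. Consider the model of functions on $\mathbb R^p$ with
$$
\|v\|_\lambda^2=\int\Big(1+\sum_j\lambda_je^{s_j}\Big)v(s)^2\varrho(s)\,ds,\qquad c(v)=\int v(s)\varrho(s)\,ds .
$$
Its solution is $x^*=(1+\sum_j\lambda_je^{s_j})^{-1}$. The function $\varphi(s)=\varrho(s)/(1+\sum_je^{s_j})$ is bounded and integrable, and $\|x^*\|_\lambda^2=\|\varphi\|_{L^1}/\varrho(t)$. By AM–GM, $1+\sum_j\lambda_je^{s_j}\ge\varrho(s+t)$, so
$$
\|x^*-v\|_\lambda^2\ge\varrho(t)^{-1}\,\|\varphi(\cdot+t)-\varrho(t)\varrho v\|_{L^2}^2 .
$$
By Lemma 9, all translates $\varphi(\cdot+t)$ with $t\in[0,B]^p$ lie within $C\epsilon$ of a subspace of $L^2$ of dimension at most $N_\infty$.

Dirichlet's integral and Stirling's formula give
$$
|\hat\varphi(\xi)|=\Big|\Gamma\big(\tfrac1{p+1}+\mathrm i\mathbf 1^T\xi\big)\prod_j\Gamma\big(\tfrac1{p+1}-\mathrm i\xi_j\big)\Big|\ge C^{-1}e^{-\pi(1+\delta)|\xi|_*}.
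$$
Set $\Omega=(1-\delta)\ell/\pi$. Let $\mathcal P$ be the compression to $L^2([0,B]^p)$ of the projection onto frequencies $|\xi|_*\le\Omega$. Then $0\preceq\mathcal P\preceq I$ and $\operatorname{tr}\mathcal P=v_p(B\Omega/2\pi)^p$.

The Gram operator of the translates is the compression of the Fourier multiplier $|\hat\varphi|^2$, so it dominates $C^{-1}\epsilon^{2-2\delta^2}\mathcal P$. The integrated squared distance to our subspace is at least the sum of this operator's eigenvalues beyond the first $N_\infty$. Hence
$$
\epsilon^{2-2\delta^2}(\operatorname{tr}\mathcal P-N_\infty)\le C\epsilon^2B^p .
$$
This gives $N_\infty\ge(1-o(1))v_p\big((1-\delta)B\ell/2\pi^2\big)^p$.

*Upper bound.* Cover $[0,B]^p$ by $\lceil B/2R\rceil^p$ cubes of side $2R$, where $R=\sqrt{2/\delta^3}$. Fix a cube with center $t^0$. Measure vectors in the energy norm at the center, and put $f(\zeta)=x^*(e^{t^0+\zeta})/\|x^*(e^{t^0})\|$.

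Let $\Theta$ be the convex set of all $\theta\in\mathbb R^p$ for which $0,\theta_1,\dots,\theta_p$ lie in an interval of length $(1-\delta)\pi$. Let $\zeta=s+\mathrm i\theta$ with $\theta\in\Theta$. After multiplication by a unimodular scalar, the system matrix has Hermitian part at least $\sin(\delta\pi/2)e^{-\|s\|_\infty}$ times the system matrix at the center. Thus $f$ is holomorphic near $\mathbb R^p+\mathrm i\Theta$, and $\|f(\zeta)\|\le\delta^{-1}e^{\|s\|_\infty}$ on that set.

We localize with the entire window $w(\zeta)=\prod_jw_1(\zeta_j)$, where
$$
w_1(z)=\sqrt{\delta\ell/\pi}\int_{-P/2}^{P/2}e^{-\delta\ell(z-y)^2}dy,\qquad P=2(1+\delta)R .
$$
For real $|s|\le R$ and integers $j\ne0$, Gaussian tail bounds give $0\le1-w_1(s)\le\epsilon^2$ and $w_1(s+jP)\le\epsilon^{2j^2}$. The $P$-periodization of $wf$ therefore differs from $f$ by $O(\epsilon^2)$ on $[-R,R]^p$.

We also have $|w_1(s+\mathrm i\theta)|\le e^{\delta\ell\theta^2}w_1(s)$ for real $s,\theta$, and $\max_{\theta\in\Theta}\theta^T\xi=(1-\delta)\pi|\xi|_*$. Shifting the contour bounds the Fourier coefficient at $\xi\in(2\pi/P)\mathbb Z^p$ by
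$$
C\exp\big(p\pi^2\delta\ell-(1-\delta)\pi|\xi|_*\big).
$$
Keep the frequencies with $|\xi|_*\le\Omega'$, where $(1-\delta)\pi\Omega'=(1+\delta+p\pi^2\delta)\ell$. The discarded terms sum to $O(\ell^p\epsilon^{1+\delta})$. Energy norms and solution norms vary by bounded factors on the cube, so the truncated series is $\epsilon$-accurate for small $\epsilon$.

The coefficients occur in conjugate pairs. The values of the truncated series thus span a real space of dimension at most the number of retained frequencies, which is $(1+o(1))v_p(P\Omega'/2\pi)^p$. Summing over the cubes gives
$$
N_\infty\le(1+o(1))v_p\big((1+\delta)B\Omega'/2\pi\big)^p .
$$
Let $\delta\to0$ in both bounds. ∎

## 6 Conclusion

With many penalties, precomputing all ridge solutions cannot have the polylogarithmic cost that IHS-BIN achieves for one. When the effective dimension is bounded, geometrically growing sketches give a cost that is independent of the parameter range and, if $\log p=o(\ell)$, subpolynomial in $1/\epsilon$. In the ranges of Theorem 4, no matrix-vector algorithm improves on this cost beyond the stated factors. Without a bound on the effective dimension, subdivision and polynomial expansion give the optimal basis size up to a constant factor per parameter.

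For a prescribed finite $\Delta$, we have not determined the complexity when $p=O(\sqrt\ell)$, or when $\beta$ is finite and $\Delta$ is very large. We have also not optimized the arithmetic cost of evaluation, which requires linear solves of the size of the sketches. Finally, the lower bounds concern answering every parameter choice. A search for a single good choice that keeps access to the data may be cheaper.
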